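# Sharp cap coverings and the cost of precision when Gaussian equations are reread

Claude

*Autonomous unpublished manuscript*

## Abstract

We cover the directions favored by a set of random kernels with spherical caps, at the critical radius exponent and with an arbitrarily small exponential loss. We apply this to a fixed system of $N\sim\alpha d$ noiseless Gaussian equations, with $\alpha>1$ fixed, read $p$ times in the same order with $M$ bits of memory. If $pM=o(d^2)$, then estimating a uniform unit signal to angular accuracy $\epsilon\to0$ with probability $2/3$ requires
$$p\ge(2-o(1))\,\frac{\log(1/\epsilon)}{\lambda},\qquad \lambda=\alpha(1-e^{-\lambda}),\quad\lambda>0 .$$
A linear iteration comes arbitrarily close to this constant, and it meets the same budget when $\log(1/\epsilon)=o(\sqrt d)$. For a fixed number of players who hold equal underdetermined blocks, speak cyclically, and exchange $o(d^2)$ bits, we determine the corresponding constant throughout $1\ll\log(1/\epsilon)\ll d$.

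## 1 Introduction

A short description of a random subspace favors some directions over others. The paper [1] measures this effect through projection moments, local mass bounds, and domination by caps. It deduces that a learner with $o(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ exact Gaussian observations. Its estimates lose a factor $C^d$, and its applications need every equation to be fresh. We ask what remains when these two limitations are removed.

The first question is geometric. Let $\mathcal A$ be a set of $k\times d$ matrices of Gaussian measure $e^{-o(d^2)}$, with $k/d\to a\in(0,1)$. Draw a matrix from $\mathcal A$ and a uniform direction in its kernel. Where can the density of this direction exceed $K$? Theorem 3.2 shows that, apart from a set of measure $e^{-d}$, this happens only inside caps whose radii satisfy
$$\sum_i r_i^k\le e^{o(d)}/K .$$
The exponent $k$ and the dependence on $K$ are sharp.

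The second question is how fast a learner can converge if it may reread its equations. Put $L=\log(1/\epsilon)$, and let $\lambda(\alpha)$ be the positive root of
$$\lambda=\alpha(1-e^{-\lambda}).\tag{1}$$
Theorem 2.1 shows that a learner with $pM=o(d^2)$ needs $(2-o(1))L/\lambda(\alpha)$ passes over $\alpha d$ equations. Its computation is unrestricted, and $\epsilon$ may tend to zero at any rate. The constant is optimal for $L=o(\sqrt d)$.

For $2d$ equations the answer is about $1.255L$ passes. Chebyshev iteration on the normal equations takes $2L/\log\alpha$ passes, here about $2.885L$. As $\alpha\to\infty$, the total number of rows read approaches the $2dL$ of the randomized Kaczmarz method [20].

The lower bound comes from a communication theorem, Theorem 2.2, whose constant is optimal down to errors $e^{-o(d)}$. Its subquadratic budget is necessary (Remark 6.2). For streaming, we do not know whether $pM=o(d^2)$ can be weakened to $M=o(d^2)$.

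### 1.1 Sections, repeated reading, and earlier methods

Our moment calculation follows the scheme of [1, Section 5]: expand in independent copies, factor a Gram determinant into heights, and cover tubes. That scheme has a predecessor in Sharan, Sidford, and Valiant [19]. Theorem 3.2 is a sharp anchored counterpart of the cap domination in [1, Proposition 4.1], with greedy set cover [6] in place of separation. We also use the section inequality of Busemann–Straus and Grinberg, as presented by Dann, Paouris, and Pivovarov [8].

The precision bounds in [1, 2, 19] concern one pass and do not identify the leading constant. Dagan, Kur, and Shamir [7] prove quadratic-space obstructions for related linear problems at constant accuracy. The bit complexity of distributed regression is studied in [13, 21]. Multi-pass bounds for parity learning appear in [12, 14, 16], and the last of these also restricts the product of passes and memory.

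Convergence lower bounds for linear systems are known when the matrix is accessed through matrix–vector products [4, 9]. Message passing is known to be optimal among first-order methods with a fixed number of iterations [5]. Here a message is an arbitrary function of a whole block of equations, and the number of messages may grow almost linearly with $d$.

The matching iteration is a linear form of expectation propagation [15], related to vector approximate message passing [17]. Probing a posterior by a Gaussian perturbation is familiar from stochastic localization [10].

### 1.2 How the argument works

Divide the equations among $m$ players, each holding about $ad$ rows. Let $d\,x_u(\eta)$ denote the information that the first $u$ messages carry about the signal below distance $\sqrt\eta$.

Moving the signal inside a player's kernel leaves that player's data unchanged. We use such moves to bound the contribution $y_u(\eta)$ of the player who sent message $u$. Up to small additive errors, three inequalities hold.

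| Inequality | Source |
|---|---|
| $x_u(\eta)\le \eta/2+y_u(\eta)+\dots+y_{u-m+1}(\eta)$ | Product form of the likelihood |
| $y_u(\eta)\le a\,x_u(\eta)$ | Measure of the favored directions |
| $y_u(\eta)\le x_u(\eta)-x_u((1-a)\eta)+Cx_u(\eta)^2$ | Covering of those directions by caps |

The first two form a linear recursion with the correct growth rate. However, it amplifies an additive error $\delta$ at that same rate, so it becomes useless after $O(\log(1/\delta))$ messages. The third inequality removes this obstruction. It permits growth only at scales where the information profile is steep, and the total steepness is limited.

Section 2 states the results, and Section 3 proves the covering theorem. Section 4 derives the three inequalities, and Section 5 deduces the lower bounds. Section 6 constructs the iteration.

## 2 Kernel directions and repeated observations

Logarithms are natural. Throughout, $a\in(0,1)$ is fixed, $k=k(d)$ satisfies $k/d\to a$, and $n=d-k$.

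### 2.1 Caps and sections

Let $\sigma$ be uniform probability on $S^{d-1}$. The area of this sphere is $\omega=(2\pi e/d)^{d/2}e^{o(d)}$. For a unit vector $v$ and $0<r\le1$, put
$$C(v,r)=\{\theta\in S^{d-1}:\langle\theta,v\rangle\ge\sqrt{1-r^2}\}.$$
Its measure is proportional to $\int_0^r u^{d-2}(1-u^2)^{-1/2}du$. Rescaling this integral gives
$$\sigma(C(v,r))\le r^{d-1}.\tag{2}$$

Let $X$ be a standard Gaussian $k\times d$ matrix, and let $\Theta$ be a uniform unit vector in $\ker X$. Then $\Theta$ has law $\sigma$. Write $X=GP$, where $G=(XX^{\mathsf T})^{1/2}$ is independent of the uniform frame $P$. Given $\Theta=\theta$, the factor $G$ keeps its law and $P$ is an independent uniform frame in $\theta^\perp$. Using this conditional law, define
$$\mathcal Rh(X)=\mathbb E[h(\Theta)\mid X],\qquad F_{\mathcal A}(\theta)=\mathbb P\{X\in\mathcal A\mid\Theta=\theta\}.$$
For Borel $h\ge0$ we have
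$$\int hF_{\mathcal A}\,d\sigma=\mathbb E[1_{\mathcal A}(X)\,\mathcal Rh(X)].\tag{3}$$

We need two classical facts. The Busemann–Straus–Grinberg inequality [8, Theorem 1.2], applied to the cone in the unit ball over a Borel set $D\subset S^{d-1}$, gives
$$\|\mathcal R1_D\|_{L^d}\le\sigma(D)^{n/d}.\tag{4}$$
The Blaschke–Petkantschin formula [8, Theorem 2.1] in polar coordinates gives, for integers $1\le q\le n$,
$$\mathbb E(\mathcal Rh)^q=c_{d,k,q}\int\det(\langle\theta_i,\theta_j\rangle)^{-k/2}\prod_{i=1}^q h(\theta_i)\,d\sigma(\theta_i).\tag{5}$$
The determinant is at most one, so the choice $h=1$ shows that $c_{d,k,q}\le1$.

### 2.2 The two experiments

The signal $S$ has law $\sigma$. An equation is a standard Gaussian row together with its exact inner product with $S$. The rows are independent of each other and of $S$. All rules are Borel and may use shared or private randomness independent of the data. *Success* means that the unit output $\widehat S$ has angular error at most $\epsilon$.

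A *learner* reads the same $N$ equations, in the same order, $p$ times. It keeps one of $2^M$ states between equations. Each transition may depend arbitrarily on the state, the current equation, and the time. The output is computed from the final state.

**Theorem 2.1 (Passes and precision).** Let $N/d\to\alpha\in(1,\infty)$, $\epsilon=\epsilon(d)\to0$, and $L=\log(1/\epsilon)$.

1. If $pM=o(d^2)$ and the success probability is at least $e^{-o(d)}$, then $p\ge(2-o(1))L/\lambda(\alpha)$.
2. For every $\xi>0$ there are learners with $p\le(2+\xi)L/\lambda(\alpha)$ and $M\le C_{\alpha,\xi}\,d(L+\log d)$ whose success probability tends to one.

In a *protocol*, each of $m$ players holds $k$ equations, written $(X_j,X_jS)$. The players speak in cyclic order on a public board. They send $t$ messages of prescribed lengths, totaling at most $B$ bits. The output is computed from the board. When $ma>1$, let $\rho>1$ be the solution of
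$$a\sum_{i=0}^{m-1}\rho^{-i}=1.\tag{6}$$

**Theorem 2.2 (Messages and precision).** Fix $m$ and $a\in(0,1)$ with $ma>1$, and let $\epsilon=\epsilon(d)\to0$.

1. If $B=o(d^2)$ and the success probability is at least $e^{-o(d)}$, then $t\ge(2-o(1))L/\log\rho$.
2. For every $\xi>0$ there are protocols with $t\le(2+\xi)L/\log\rho$ and $B\le C_{m,a,\xi}\,dL$ whose success probability tends to one.

For two players, $\rho=a/(1-a)$.

### 2.3 Transcripts and probes

For the lower bounds, fix a sequence of protocols as in Theorem 2.2(1). By fixing their coins, we may assume that they are deterministic. There are at most $2^B$ outputs, so (2) bounds the success probability by $2^B\epsilon^{d-1}$. Hence
$$L=o(d).\tag{7}$$

Let $\tau_u$ consist of the first $u$ messages. For a possible value $w$ of $\tau_u$ and any $s\in\mathbb R^d$, let $\mathcal A_j(w,s)$ be the set of matrices $X$ such that player $j$, on input $(X,Xs)$, sends each of its messages in $w$ in response to the preceding ones. Put $f_j(w,s)=\mathbb P(\mathcal A_j(w,s))$. Independence of the matrices gives
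$$\pi(w\mid s):=\mathbb P\{\tau_u=w\mid S=s\}=\prod_jf_j(w,s),\qquad \sum_w\prod_jf_j(w,s_j)=1.\tag{8}$$
The second identity holds for arbitrary $s_1,\dots,s_m$, by running the protocol with a different signal for each player. Given $S$ and $\tau_u=w$, the matrix $X_j$ is Gaussian conditioned on $\mathcal A_j(w,S)$. The function $f_j(\tau_u,\cdot)$ changes only when player $j$ speaks.

Let $\varphi_\eta$ denote both the law $N(0,\eta I/d)$ and its density. An *isotropic probe* is a vector $U=R\theta\sim\varphi_\eta$, with $R=\|U\|$, independent of the experiment. The *kernel probe* of player $j$ is $U^j=R\theta^j$, where $\theta^j$ is a fresh uniform unit vector in $\ker X_j$.

All scales used to define the information profile lie in $[\epsilon^3,1]$, so $\log(1/\eta)=o(d)$. An event is *overwhelming* if it fails with probability at most $e^{-cd}$ for large $d$. The constant $c>0$ and the dimension threshold may depend on the fixed tolerances and on the sequences $k,B,\epsilon$. They may not depend on the message index, the scales, or the test sets. Polynomially many overwhelming events can therefore be intersected.

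**Lemma 2.3 (Transfer to a kernel probe).** For every Borel set $\mathcal E$,
$$\mathbb P\{(S,\tau_u,U^j)\in\mathcal E\}\le2^{B/d}\,\mathbb P\{(S,\tau_u,U)\in\mathcal E\}^{n/d}.$$
In particular, an overwhelming property of $(S,\tau_u,U)$ is an overwhelming property of $(S,\tau_u,U^j)$.

*Proof.* Condition on $S$ and $R$. Let $D_w$ be the set of directions allowed by $\mathcal E$ at transcript $w$, and put $\pi_w=\pi(w\mid S)$. Hölder's inequality and (4) bound the conditional probability on the left by
$$\sum_w\pi_w^{1-1/d}\sigma(D_w)^{n/d}=\sum_w\pi_w^{(k-1)/d}\big(\pi_w\sigma(D_w)\big)^{n/d}\le2^{B/d}\Big(\sum_w\pi_w\sigma(D_w)\Big)^{n/d}.$$
Average over $S,R$ by Jensen's inequality. Finally, $2^{B/d}=e^{o(d)}$. ∎

## 3 Covering by caps at the critical exponent

The loss $C^d$ in a tube estimate comes from enlarging the covering balls by a constant factor. We use a fine net instead, and compensate for its size by taking the moment order to be a small multiple of $d$.

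**Lemma 3.1 (Section moment under a cap bound).** For every $\zeta>0$ there are $c,r_0>0$ such that the following holds for large $d$ and $q=\lfloor cd\rfloor$. If $\nu=h\sigma$ is a probability measure with $h\le e^d$, then
$$\|\mathcal Rh\|_{L^q}\le e^{\zeta d}H,\qquad H=\sup_{v,\ r_0\le r\le1}\frac{\nu(C(v,r))}{r^k}.$$

*Proof.* The determinant in (5) is the product of the squared distances from each $\theta_i$ to the span of its predecessors. We integrate these factors from last to first. It therefore suffices to prove
$$\int\operatorname{dist}(\theta,V)^{-k}d\nu(\theta)\le e^{\zeta d}H\tag{9}$$
for every subspace $V$ of dimension at most $q$. Hemispheres show that $H\ge1/2$, which settles $V=\{0\}$.

For $V\ne\{0\}$ and $0<\gamma\le1$, take a $\gamma$-net of the unit sphere of $V$ with at most $(3/\gamma)^q$ points. If $\operatorname{dist}(\theta,V)\le r$, some net point $v$ satisfies
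$$\langle\theta,v\rangle\ge\sqrt{1-r^2}\,(1-\gamma^2/2).$$
Thus $T_r=\{\theta:\operatorname{dist}(\theta,V)\le r\}$ is covered by $(3/\gamma)^q$ caps of radius $\min\{1,\sqrt{r^2+\gamma^2}\}$.

The integral in (9) equals $1+k\int_0^1r^{-k-1}\nu(T_r)\,dr$. For $r<r_0$, take $\gamma=r$. The density bound and (2) give $\nu(T_r)\le17^dr^{d-1-q}$. If $c\le(1-a)/4$, these radii contribute at most one, for a small $r_0$ depending only on $a$.

With a fixed $\gamma$, the remaining radii contribute at most
$$k\log(1/r_0)\,(3/\gamma)^q\,(1+\gamma^2/r_0^2)^{k/2}H.$$
Choose $\gamma$ and then $c$ so that each of the two exponential factors is at most $e^{\zeta d/3}$. This proves (9). ∎

**Theorem 3.2 (Cap covering).** For every $\zeta>0$ there is $c\in(0,1)$ such that the following holds for large $d$ and $q=\lfloor cd\rfloor$. Let $\mathcal A$ be a Borel set of matrices, let $K>0$, and put
$$D=\{\theta:F_{\mathcal A}(\theta)>K\,\mathbb P(\mathcal A)^{1-1/q}\}.$$
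Then $\sigma(D)\le K^{-d/k}$. Moreover, outside a set of measure at most $e^{-d}$, the set $D$ is covered by finitely many caps $C(v_i,r_i)$ with
$$\sum_ir_i^k\le e^{\zeta d}/K.\tag{10}$$
If $\mathcal A$ depends on a Borel parameter, the covering can be chosen measurably in that parameter.

*Proof.* If $\mathbb P(\mathcal A)=0$, then $D$ is null by (3). Otherwise (3), Hölder's inequality, and (4) give
$$K\,\mathbb P(\mathcal A)^{1-1/q}\sigma(D)\le\mathbb P(\mathcal A)^{1-1/d}\sigma(D)^{n/d}.$$
Since $q\le d$, the measure bound follows.

Use Lemma 3.1 with $\zeta/2$, and select caps successively. Suppose that the uncovered part $D'$ of $D$ has measure greater than $e^{-d}$, and put $h=1_{D'}/\sigma(D')$. By (3),
$$K\,\mathbb P(\mathcal A)^{1-1/q}<\int hF_{\mathcal A}\,d\sigma\le\mathbb P(\mathcal A)^{1-1/q}e^{\zeta d/2}H.$$
Hence some cap of radius $r_i\ge r_0$ contains a fraction $\beta_i>Ke^{-\zeta d/2}r_i^k$ of $D'$. Remove this cap and continue.

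The fractions are bounded below, so the process ends. Before its last step the product of the numbers $1-\beta_i$ exceeds $e^{-d}$. Therefore $\sum_i\beta_i\le d+1$, which gives (10) for large $d$.

Cap mass is continuous in $(v,r)$, and the required inequality is strict. We may thus always select the first suitable cap from a fixed countable dense list. This selection is measurable. ∎

**Remark 3.3 (Sharpness).** Fix $r\in(0,1)$ and $\zeta>0$, and let $\mathcal A=\{X=GP:\|Pv\|\le\gamma\}$ for a sufficiently small constant $\gamma$. The density of a projected direction [1, Lemma 2.1] gives $\mathbb P(\mathcal A)=e^{-O(d)}$ and $F_{\mathcal A}\ge e^{-\zeta d}r^{-k}\mathbb P(\mathcal A)$ on $C(v,r)$. So $D$ contains this cap when $K=e^{-2\zeta d}r^{-k}$.

For $r>1/e$, comparison of measures shows that any covering as above has $\sum_i r_i^{k'}\ge e^{-o(d)}r^{k'}$ for every $0<k'\le k$. Thus (10) is sharp up to $e^{O(\zeta d)}$, and its exponent cannot be lowered by a fixed fraction of $d$ for all $\zeta$.

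## 4 Information at each scale

Let $\nu_w=\pi(w\mid\cdot)\sigma$ and $\nu_w^\eta=\nu_w*\varphi_\eta$. Then $\nu_w^\eta(z)$ is the joint density of $\tau_u$ and $Z=S+U$. Define
$$x_u(\eta)=\frac1d\,\operatorname*{median}_{U\sim\varphi_\eta}\ \log\frac{\pi(\tau_u\mid S)}{\omega\,\nu^\eta_{\tau_u}(S+U)}.\tag{11}$$
The median is the lower median, taken with $S$ and $\tau_u$ fixed. When $u$ is fixed, we write $x$ and $\tau$.

### 4.1 Concentration and tests

**Lemma 4.1 (Concentration of the profile).** For every $\delta>0$, with overwhelming probability the logarithm in (11) differs from $d\,x(\eta)$ by at most $\delta d$.

*Proof.* Put $v=\eta/d$ and $\Lambda=\log\nu^\eta_\tau$. Differentiating the Gaussian convolution gives
$$\nabla\Lambda(Z)=-v^{-1}\mathbb E[U\mid Z,\tau],\qquad\nabla^2\Lambda\succeq-v^{-1}I.$$
By Jensen's inequality,
$$\mathbb E\,e^{v\|\nabla\Lambda(Z)\|^2/4}\le\mathbb E\,e^{\|U\|^2/(4v)}=2^{d/2}.$$
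Markov's inequality now shows that, for an overwhelming set of $(S,\tau)$, the conditions
$$\|U\|\le3\sqrt{vd},\qquad\|\nabla\Lambda(S+U)\|\le3\sqrt{d/v}$$
hold with conditional probability at least $1-e^{-d}$.

Apply the Hessian bound in both directions between two such probes. It shows that $U\mapsto\Lambda(S+U)$ is $6\sqrt{d/v}$-Lipschitz on this set. Extend it to $\mathbb R^d$ with the same Lipschitz constant. By Gaussian concentration, the extension is within $\delta d/2$ of its mean except with probability $2e^{-\delta^2d/288}$. The median of $\Lambda(S+U)$ lies in the same interval, which proves the claim. ∎

**Lemma 4.2 (Tests for the profile).** Fix $\delta>0$ and let $\eta'<\eta$. Write $U=U_1+U_2$ with independent $U_1\sim\varphi_{\eta'}$ and $U_2\sim\varphi_{\eta-\eta'}$. For any number $\beta\ge0$ and any Borel families as below, each of the following conclusions is overwhelming.

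1. If $\sigma(D(w,z))\le e^{-\beta d}$ for all $w,z$, then $\theta\in D(\tau,Z)$ implies $x(\eta)\ge\beta-\delta$.
2. If $\varphi_{\eta-\eta'}(V(w,z))\le e^{-\beta d}$ for all $w,z$, then $U_2\in V(\tau,Z)$ implies $x(\eta)-x(\eta')\ge\beta-\delta$.
3. We have $-\delta\le x(\eta)-x(\eta')\le\frac12\log(\eta/\eta')+\delta$.
4. If $g\ge0$ and $\sum_wg(w\mid z)\le1$ for all $z$, then
$$x(\eta)\le\frac1d\log\frac{\pi(\tau\mid S)}{g(\tau\mid Z)}+\frac\eta2+\delta .$$

*Proof.* Each part follows from Lemma 4.1 and Markov's inequality applied to one expectation.

For (1), fix $\theta$. The map $(s,R)\mapsto s+R\theta$ is at most two-to-one, and its Jacobian relative to surface area is $|\langle s,\theta\rangle|$. The density of $R$ is at most $\sqrt{d/\eta}$. Since $\sum_w\int\nu^\eta_w=1$,
$$\mathbb E\Big[1_{\{\theta\in D(\tau,Z)\}}\,|\langle S,\theta\rangle|\,\frac{\omega\,\nu^\eta_\tau(Z)}{\pi(\tau\mid S)}\Big]\le2\sqrt{d/\eta}\;e^{-\beta d}.$$
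The prefactor is $e^{o(d)}$, and $|\langle S,\theta\rangle|\ge e^{-\delta d/4}$ is overwhelming.

For (2), put $Y=S+U_1$. The joint density of $(\tau,Y,Z)$ is $\nu_w^{\eta'}(y)\varphi_{\eta-\eta'}(z-y)$. Hence
$$\mathbb E\Big[1_{\{U_2\in V(\tau,Z)\}}\frac{\nu^\eta_\tau(Z)}{\nu^{\eta'}_\tau(Y)}\Big]\le e^{-\beta d}.$$

The lower bound in (3) is the case $V=\mathbb R^d$. For the upper bound, integration first in $Y$ gives
$$\mathbb E\Big[\frac{\nu^{\eta'}_\tau(Y)\,\varphi_\eta(U)}{\nu^\eta_\tau(Z)\,\varphi_{\eta'}(U_1)}\Big]=1.$$
By concentration of the two norms, $\varphi_{\eta'}(U_1)/\varphi_\eta(U)\le(\eta/\eta')^{d/2}e^{\delta d/4}$ is overwhelming.

For (4), use $\mathbb E[g(\tau\mid Z)\varphi_{1+\eta}(Z)/\nu^\eta_\tau(Z)]\le1$. The squared norm of $Z$ concentrates at $1+\eta$, so $\omega\varphi_{1+\eta}(Z)\ge e^{-d\eta/2-\delta d/4}$ is overwhelming. ∎

Taking $g=2^{-B}$ in (4) shows that, overwhelmingly,
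$$x_u(\eta)\le1+B/d=o(d).\tag{12}$$

### 4.2 One player's likelihood

Fix $0<\delta<(1-a)/2$, put $C_a=4/(1-a)^2$, and define
$$y_u(\eta)=\max\Big\{0,\ \min\big\{(a+\delta)x_u(\eta),\ x_u(\eta)-x_u((1-a)\eta)+C_ax_u(\eta)^2\big\}\Big\}.\tag{13}$$
Set $y_u=0$ for $u\le0$. By Lemma 4.2(3), it is overwhelming that the minimum equals its first entry whenever $x_u(\eta)\ge1/2$.

**Proposition 4.3 (Likelihood along the kernel).** For every $\delta'>0$, every player $j$, and $\epsilon^2\le\eta\le1$, with overwhelming probability
$$f_j(\tau_u,S+U^j)\ge f_j(\tau_u,S)\,e^{-d(y_u(\eta)+\delta')}.$$

*Proof.* Write $f=f_j$, $x=x_u(\eta)$, $x'=x_u((1-a)\eta)$, and $y=y_u(\eta)$. Let $\zeta>0$ be small. Constants in $O(\zeta)$ depend only on $a$.

For each integer $0\le i\le d^2$, apply Theorem 3.2 to $\mathcal A_j(w,z)$ with $K=e^i$. Call the resulting set $D_i(w,z)$. We first prove that, for the isotropic probe, it is overwhelming that
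$$\theta\in D_i(\tau,Z)\ \Longrightarrow\ i/d\le y+O(\zeta)\qquad(0\le i\le d^2).\tag{14}$$

*The one-scale bound.* Since $\sigma(D_i)\le e^{-id/k}$, Lemma 4.2(1) gives $i/k\le x+\zeta$. Hence $i/d\le(a+\delta)\max\{x,0\}+\zeta$. This proves (14) unless $0<x<1/2$, which we now assume.

*Excluding small caps.* By Lemma 4.2(1), $\theta$ avoids the exceptional set of measure $e^{-d}$. It therefore lies in one of the covering caps.

Let $h$ range over the finitely many positive multiples of $\zeta$ below $2/(1-a)$. By (2) and (10), the caps of radius less than $e^{-h}$ have total measure at most $e^{-h(n-1)+\zeta d}$. If $\theta$ belongs to one of them, Lemma 4.2(1) gives $x\ge(1-a)h-3\zeta$.

Take the least $h$ in this grid with $(1-a)h>x+3\zeta$. Then $\theta$ lies in a covering cap $C(v,r)$ with $r\ge e^{-h}$, and
$$h^2\le C_ax^2+O(\zeta).$$

*The two-scale bound.* Let $U'$ be an independent copy of $U$, and put
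$$U_2=aU+\sqrt{a(1-a)}\,U',\qquad U_1=U-U_2.$$
These vectors are independent, with laws $\varphi_{a\eta}$ and $\varphi_{(1-a)\eta}$. Choose the first eligible cap containing $\theta$. Its center is independent of $U'$, and $R$ concentrates at $\sqrt\eta$. Thus, overwhelmingly,
$$\langle U_2,v\rangle\ge\sqrt\eta\,\big(a\sqrt{1-r^2}-\zeta\big).\tag{15}$$

For each pair $(i,h)$, let $V_{i,h}(w,z)$ be the union of the half-spaces (15) over all covering caps with $r\ge e^{-h}$. By the Gaussian tail bound, each half-space has $\varphi_{a\eta}$-measure at most $\exp(-ad(1-r^2)/2+\zeta d)$. For these radii,
$$\frac{1-r^2}2\ge\log\frac1r-h^2,\qquad r^{ad}\le r^ke^{o(d)}.$$
Summing by (10) gives
$$\varphi_{a\eta}(V_{i,h})\le\exp\big(d(h^2+3\zeta)-i\big).$$
This is where the radius exponent must be exactly $k$. Lemma 4.2(2), applied to all pairs $(i,h)$, yields
$$i/d\le x-x'+h^2+4\zeta\le x-x'+C_ax^2+O(\zeta).$$
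Together with the one-scale bound, this proves (14).

*Passing to the kernel.* Statement (14) involves only $(S,\tau,U)$. By Lemma 2.3 it is also overwhelming for $\theta^j$ and $Z^j=S+U^j$. By (12), there is an integer $i\le d^2$ just above its threshold, and $\theta^j\notin D_i(\tau,Z^j)$ for this integer. Consequently
$$F_{\mathcal A_j(\tau,Z^j)}(\theta^j)\le e^{d(y+O(\zeta))}f(\tau,Z^j)^{1-1/q}.$$

Every matrix that annihilates $\theta^j$ gives the same labels at $S$ and $Z^j$. The left side therefore equals $F_{\mathcal A_j(\tau,S)}(\theta^j)$. Given $(S,\tau)$, the density of $\theta^j$ relative to $\sigma$ is $F_{\mathcal A_j(\tau,S)}/f(\tau,S)$. This density, evaluated at $\theta^j$, is at least $e^{-\zeta d}$ except with probability $e^{-\zeta d}$. Hence
$$f(\tau,Z^j)^{1-1/q}\ge f(\tau,S)\,e^{-d(y+O(\zeta))}.\tag{16}$$

Finally, $f(\tau,S)\ge\pi(\tau\mid S)\ge2^{-B}e^{-d}$ except with probability $e^{-d}$. With (12), this shows that the right side of (16) is $e^{-o(d^2)}$. Raising it to the power $q/(q-1)$ costs only $e^{o(d)}$. Take $\zeta$ small in terms of $\delta'$. ∎

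### 4.3 Combining the players

Each player has a different kernel probe. A small additional smoothing lets us evaluate all the likelihoods at one isotropic probe.

We use Borell's reverse hypercontractivity [3] in the following form. If $G_1,G_2$ are standard Gaussian vectors with coordinatewise correlation $\varrho\in[0,1)$, then
$$\mathbb P\{G_1\in A_1,\ G_2\in A_2\}\ge\big(\mathbb P\{G_1\in A_1\}\,\mathbb P\{G_2\in A_2\}\big)^{1/(1-\varrho)}.\tag{17}$$

**Proposition 4.4 (Recurrence at every scale).** For $\epsilon^2\le\eta\le\delta$, with overwhelming probability
$$x_u(\eta)\le\sum_{i=0}^{m-1}y_{u-i}(\eta)+\delta.\tag{18}$$

*Proof.* Fix a small $\gamma>0$ and put $\eta^+=(1+\gamma)\eta$. Consider a player $j$ whose last message up to time $u$ has index $v$. Lemma 4.2(3) and (13) give $y_v(\eta^+)\le y_v(\eta)+O(\gamma)$ overwhelmingly. The quadratic term causes no difficulty, because it enters the minimum only when $x_v<1/2$.

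Apply Proposition 4.3 at scale $\eta^+$. For a suitable $C=C(a)$, the kernel probe overwhelmingly belongs to
$$\mathcal B=\{z:f_j(\tau_v,S+z)\ge f_j(\tau_v,S)\,e^{-d(y_v(\eta)+C\gamma)}\}.$$
This set depends only on $(S,\tau_v)$.

For any fixed $\chi>0$, the event that $\varphi_{\eta^+}(\mathcal B)<e^{-\chi d}$ and the isotropic probe lies in $\mathcal B$ has probability at most $e^{-\chi d}$. By Lemma 2.3, the corresponding event for the kernel probe is also exponentially unlikely. Hence $\varphi_{\eta^+}(\mathcal B)\ge e^{-\chi d}$ is overwhelming.

Take independent $U\sim\varphi_\eta$ and $U'\sim\varphi_{\gamma\eta}$. The correlation of $U$ and $U+U'$ is $\varrho=(1+\gamma)^{-1/2}$. Choose $\chi<\gamma(1-\varrho)/2$. Then the set
$$\{z:\mathbb P_{U'}\{z+U'\in\mathcal B\}<e^{-\gamma d}\}$$
has $\varphi_\eta$-measure less than $e^{-\chi d}$, since otherwise (17) would fail for this set and $\mathcal B$. Thus, overwhelmingly,
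$$\big(f_j(\tau_u,\cdot)*\varphi_{\gamma\eta}\big)(Z)\ge f_j(\tau_u,S)\,e^{-d(y_v(\eta)+O(\gamma))}.\tag{19}$$
For a player who has not spoken, $f_j=1$ and there is no loss.

By (8), the function $g(w\mid z)=\prod_j(f_j(w,\cdot)*\varphi_{\gamma\eta})(z)$ sums to one over $w$. Multiply (19) over the players and apply Lemma 4.2(4). The total error is at most $\eta/2+O(m\gamma)$, which is at most $\delta$ for small $\gamma$. ∎

## 5 The speed of propagation across scales

The remaining argument is deterministic. Put
$$b=\frac a{1-a},\qquad\kappa=\frac{\log\rho}{\log(1+b)}.$$
Equation (6) is equivalent to $b\sum_{i=1}^{m-1}\rho^{-i}=1$. Since $b\sum_{i\ge1}(1+b)^{-i}=1$, we have $\rho<1+b$, and so $0<\kappa<1$.

### 5.1 A clipped logarithmic potential

**Lemma 5.1 (Speed bound).** For every $\xi>0$, the following holds for all sufficiently small $\delta$ and all $t,J\ge1$. Put $\eta_\ell=\delta(1-a)^\ell$. Suppose that real numbers $x_u(\eta_\ell)$ and $y_u(\eta_\ell)$ satisfy (13) and (18) for $1\le u\le t$ and $0\le\ell<J$, with $y_u=0$ for $u\le0$. Suppose also that
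$$x_u(\eta_{\ell'})\le x_u(\eta_\ell)+\delta\qquad(0\le\ell\le\ell'\le J).\tag{20}$$
If $x_t(\eta_\ell)>1$ for every $\ell<J$, then $J\le(\kappa+\xi)t$.

*Proof.* Here $c,C>0$ depend only on $a,m$. The notation $o(1)$ refers to $\delta\to0$, uniformly in all other variables.

Define weights $c_i=b\sum_{l=1}^{m-1-i}\rho^{-l}$. They satisfy
$$1=c_0>c_1>\dots>c_{m-1}=0,\qquad\rho c_i=b+c_{i+1}\quad(0\le i\le m-2).$$
At a fixed scale, put
$$W_u=\sum_{i=0}^{m-2}c_iy_{u-i},\qquad\Sigma_u=\sum_{i=1}^{m-1}y_{u-i}.$$
The weight identities give
$$c\Sigma_u\le W_{u-1}\le\Sigma_u,\qquad W_u=\rho W_{u-1}+y_u-b\Sigma_u,\qquad W_u-W_{u-1}\le y_u-c\Sigma_u.\tag{21}$$
The first entry in (13), combined with (18), gives
$$x_u\le C(\Sigma_u+\delta),\qquad y_u\le(b+o(1))(\Sigma_u+\delta).\tag{22}$$

Call a scale *active* at time $u$ if
$$W_{u-1}<\delta^{1/4},\qquad W_u>\max\{W_{u-1},\delta^{1/2}\}.$$
At an active scale, (21) gives $y_u\ge c\Sigma_u$. Together with (22) and $y_u\le x_u$, this shows that $x_u,y_u,\Sigma_u,W_{u-1}$ are comparable and lie in $[c\delta^{1/2},C\delta^{1/4}]$. Moreover,
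$$\mu:=1+y_u/\Sigma_u\in[1+c,\ 1+b+o(1)].$$

We compare the growth in time and the drop across scales with this one number. Since $1\le\Sigma_u/W_{u-1}\le C$, the middle identity in (21) gives
$$\frac{W_u}{W_{u-1}}\le\rho-(1+b)+\mu+o(1)\le\mu^{\kappa+o(1)}.\tag{23}$$
For the last step, $\mu-\mu^\kappa$ increases on $[1,\infty)$ and equals $1+b-\rho$ at $\mu=1+b$. The additive error can be moved into the exponent because $\mu$ stays away from one.

If $\ell$ is active and $\ell'>\ell$, the second entry in (13) and (20) give
$$x_u(\eta_{\ell'})\le x_u-y_u+C_ax_u^2+\delta,$$
where the right side is evaluated at $\eta_\ell$. By (18), $y_u/x_u\ge1-1/\mu-o(1)$. Hence
$$x_u(\eta_{\ell'})\le x_u(\eta_\ell)\,\mu^{-1+o(1)}.\tag{24}$$

Apply (24) to consecutive active scales. All their profile values lie in $[c\delta^{1/2},C\delta^{1/4}]$, and the last factor $\mu$ is bounded. With $\Delta=\frac14\log(1/\delta)$, we obtain
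$$\sum_{\ell\text{ active}}\log\mu(\eta_\ell)\le(1+o(1))\Delta.\tag{25}$$

Now define
$$\Phi_u=\sum_{\ell<J}\min\big\{\Delta,\ \log^+(W_u(\eta_\ell)/\delta^{1/2})\big\}.$$
We have $\Phi_0=0$, and only active scales can increase this sum. By (23) and (25),
$$\Phi_u-\Phi_{u-1}\le(\kappa+o(1))\Delta.$$
If $x_t(\eta_\ell)>1$, then (21) and (22) force $W_{t-1}(\eta_\ell)\ge\delta^{1/4}$. Therefore $\Phi_{t-1}=J\Delta$, and the conclusion follows. ∎

### 5.2 The lower bounds

*Proof of Theorem 2.2(1).* We may assume $t\le2L/\log\rho$, so that $t=o(d)$ by (7). Fix $\xi>0$ and choose $\delta$ as in Lemma 5.1. Let $J$ be the number of indices $\ell\ge0$ with $\eta_\ell\ge100\epsilon^2$. Then
$$J=\frac{2L}{\log(1+b)}+O_\delta(1).$$
Proposition 4.4 and Lemma 4.2(3) supply (18) and (20) simultaneously for all the required indices, with overwhelming probability.

For $\ell<J$, an isotropic probe at scale $\eta_\ell$ overwhelmingly has $R\ge5\epsilon$. On success, $\|S-\widehat S\|\le\epsilon$, and hence
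$$\theta\in C\Big(\frac{Z-\widehat S}{\|Z-\widehat S\|},\ \frac15\Big).$$
This cap is determined by $(\tau_t,Z)$ and has measure at most $5^{-(d-1)}$. By Lemma 4.2(1), it is overwhelming that success implies $x_t(\eta_\ell)>1$ for all $\ell<J$.

The success probability $e^{-o(d)}$ exceeds the total probability of the exceptions. Some outcome therefore satisfies all the hypotheses of Lemma 5.1, and $J\le(\kappa+\xi)t$. Since $L\to\infty$ and $\xi$ is arbitrary, $t\ge(2-o(1))L/\log\rho$. ∎

*Proof of Theorem 2.1(1).* Fix an integer $m>\alpha$. Append fewer than $m$ ignored equations, and split the table into $m$ equal consecutive blocks. Each player runs the learner on its block and publishes the resulting state. This is a protocol with $a=\alpha/m$, $t=mp$, and $B=mpM=o(d^2)$. Thus
$$p\ge(2-o(1))\frac L{m\log\rho}.$$
If we substitute $\rho=e^{s/m}$, the left side of (6) converges as $m\to\infty$ to the strictly decreasing function $\alpha(1-e^{-s})/s$. Hence $m\log\rho\to\lambda(\alpha)$. Let $m\to\infty$ after $d\to\infty$. ∎

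## 6 A matching iteration

We construct an epoch of fixed length whose error map has small operator norm. This allows the epoch to be repeated on the same equations any number of times.

### 6.1 Reduced words and their norms

Let $\Pi_j$ be the projection onto the row space of $X_j$. We use one of two choices:
$$K_j=I-\Pi_j/a,\quad b=\frac a{1-a};\qquad\text{or}\qquad K_j=I-X_j^{\mathsf T}X_j/k,\quad b=a.\tag{26}$$
In both cases, player $j$ can compute $(I-K_j)(S-z)$ for any known $z$. In the second case this vector can be accumulated one equation at a time.

We use strong asymptotic freeness in the following form. For each fixed noncommutative polynomial, its normalized trace and operator norm at $(K_1,\dots,K_m)$ converge in probability to the trace and norm at free self-adjoint variables $\mathsf k_1,\dots,\mathsf k_m$. These variables are bounded, with mean zero and variance $1/b$.

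Freeness of the limit is Voiculescu's theorem [22]. Convergence of norms follows from strong asymptotic freeness of independent GOE and deterministic matrices [11], by realizing $X_j$ as an off-diagonal block of a GOE matrix. This also covers $\Pi_j$: since $a<1$, the nonzero spectrum of $X_j^{\mathsf T}X_j/k$ stays away from zero, so $\Pi_j$ is a fixed continuous function of that matrix with probability tending to one.

A word in the $\mathsf k_j$ is *reduced* if adjacent indices differ. By freeness, distinct reduced words are orthogonal for the trace norm $\|\cdot\|_2$, and a reduced word of length $r$ has squared norm $b^{-r}$. The next lemma is a standard Haagerup-type inequality; see [18]. We include the short proof.

**Lemma 6.1 (Norm of reduced words).** If $Q$ is a linear combination of reduced words of length at most $u$, where $u\ge1$, then $\|Q\|\le C_{m,a}u^2\|Q\|_2$.

*Proof.* Normalize the variables to variance one and represent them on the free product Hilbert space. Let $P_j$ project onto the tensors that begin in the $j$th factor. Then
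$$\mathsf k_j=\mathsf c_j+\mathsf c_j^*+\mathsf n_j,\qquad\mathsf c_j=P_j\mathsf k_j(1-P_j),\quad\mathsf n_j=P_j\mathsf k_jP_j.$$
Since $P_iP_j=0$ for $i\ne j$, a reduced word of length $r$ expands into just $2r+1$ patterns. Each consists of creations $\mathsf c$, then at most one factor $\mathsf n$, then annihilations $\mathsf c^*$.

Products of creations along distinct reduced words of equal length are contractions with orthogonal ranges. A pattern without $\mathsf n$ is therefore bounded by the operator norm of its coefficient matrix, and hence by $\|Q\|_2$. For a pattern with $\mathsf n$, sum this bound over the $m$ possible middle letters, with the extra factor $\max_j\|\mathsf k_j\|$. Summing over patterns and lengths proves the lemma. ∎

### 6.2 Restarts and finite precision

*Proof of Theorems 2.2(2) and 2.1(2).* For either choice in (26), suppose that $(m-1)b>1$. Let $\bar\rho>1$ solve $b\sum_{i=1}^{m-1}\bar\rho^{-i}=1$. For the first choice, $\bar\rho=\rho$.

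*One epoch.* Start from an estimate $z_0$, and put $\gamma_u=0$ for $u\le0$. At step $u\ge1$, the speaker $j$ computes
$$\Gamma_u=1+\sum_{i=1}^{m-1}\gamma_{u-i},\qquad\bar z_u=\frac1{\Gamma_u}\Big(z_0+\sum_{i=1}^{m-1}\gamma_{u-i}z_{u-i}\Big),$$
$$z_u=\bar z_u+(I-K_j)(S-\bar z_u),\qquad\gamma_u=b\,\Gamma_u.$$
The average $\bar z_u$ omits the speaker's own previous vector, and $S-z_u=K_j(S-\bar z_u)$. By induction, $S-z_u=Q_u(K)(S-z_0)$, where $Q_u$ is a combination of reduced words that begin with $j$ and have length at most $u$.

The polynomials $1,Q_{u-1},\dots,Q_{u-m+1}$ that occur in the average are thus orthogonal. A second induction gives
$$\|Q_u\|_2^2=\frac1{b\,\Gamma_u^2}\Big(1+\sum_{i=1}^{m-1}\gamma_{u-i}\Big)=\frac1{\gamma_u}.$$
The recurrence for the weights gives $\gamma_u\ge b\bar\rho^{\,u-m+1}$. By Lemma 6.1, $\|Q_u\|\le Cu^2\bar\rho^{-u/2}$.

Fix $\zeta\in(0,1)$. Choose a large multiple $u$ of $m$ such that $\|Q_u\|<\vartheta/4$, where $\vartheta=\bar\rho^{-(1-\zeta)u/2}$. With probability tending to one,
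$$\|Q_u(K)\|_{\rm op}\le\vartheta/2,\qquad\max_j\|K_j\|_{\rm op}\le C.\tag{27}$$
Work on this event, and restart after every $u$ steps with $z_u$ as the new initial estimate. Since $u$ is fixed, rounding errors within an epoch are amplified by at most a constant. The rules may act arbitrarily if a stored vector exceeds the bounds below.

*Protocols.* Use the first choice in (26). If an epoch starts with error at most $r$, every difference $z_v-z_0$ has norm $O(r)$. Round these differences to the lattice $\chi rd^{-1/2}\mathbb Z^d$. For a small constant $\chi$, the error after the epoch is at most $\vartheta r$. The relevant ball contains $e^{O(d)}$ lattice points, so each message takes $O(d)$ bits.

Start from $z_0=0$ and $r=1$. After $2L/((1-\zeta)\log\rho)+O(1)$ messages, the normalized estimate has angular error at most $\epsilon$. Taking $\zeta$ small proves Theorem 2.2(2).

*Learners.* Use the second choice in (26), with $k=\lfloor N/m\rfloor$ and $a=\alpha/m$. Round the running sum after each equation to the lattice $rd^{-2}\mathbb Z^d$. Round $z_0$ to this lattice at the start of the epoch. The accumulated error is $o(r)$, and (27) bounds all partial sums by $O(r)$. The learner stores $O(m)$ vectors, each with $O(d(L+\log d))$ bits.

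It makes $2L/((1-\zeta)m\log\bar\rho)+O(1)$ passes. The Riemann-sum argument of Section 5.2 also gives $m\log\bar\rho\to\lambda(\alpha)$. Taking $m$ large and $\zeta$ small proves Theorem 2.1(2). ∎

**Remark 6.2 (The quadratic threshold).** The condition $B=o(d^2)$ in Theorem 2.2 cannot be replaced by $B=O(d^2)$. With that budget the players can publish their entries rounded to a fixed mesh $\chi$. The rounding errors are independent, centered, and bounded, so their matrix has norm $O(\chi\sqrt d)$ with probability tending to one. The stacked Gaussian matrix has least singular value of order $\sqrt d$, because $ma>1$.

In each later round, the players publish their residuals to relative accuracy $\chi$ and apply the pseudoinverse of the rounded matrix. This costs $O(d)$ bits and multiplies the error by $O(\chi)$. For $L=o(d)$, the leading constant can therefore be made arbitrarily small.
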